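# Softmax Inference on Optimal Dynamic Policies with a Continuum of Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** With finitely many treatments, replacing the maximum by a Boltzmann softmax gives asymptotically normal estimates of the value of an optimal dynamic regime, even under ties. We ask what happens when the treatment is a vector of doses. The softmax then has a bias of exact order $1/\beta$, whose coefficient is a real log canonical threshold, and it can fail at every temperature $\beta$. We show that adding $\beta$ times the softmax variance repairs it. For all subanalytic blip models, including polynomials and splines, the single choice $\beta=\sqrt n/\log n$ makes the estimates of the value and of the structural parameters asymptotically linear. No uniqueness, curvature or margin condition is imposed on the optimal doses. This correction is the second member of a hierarchy whose $k$-th member, $k\ge2$, works for $\sqrt n/(\log n)^k\ll\beta\ll\sqrt n$. A two-drug example shows that this window is exact. Combining logarithmically many temperatures restores a polynomial window. Smoothness cannot replace subanalyticity: for one infinitely differentiable dose-response model, no estimator is asymptotically linear at every law.

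## 1 Introduction

Many treatments are quantities: the dose of a drug, the size of a discount, the amounts of several fertilizers. Before personalizing such a treatment, a decision maker would like a confidence interval for the best outcome that personalization can achieve. The population may contain units with an isolated best dose, units that do not respond at all, and units for which a whole curve of dose combinations is optimal. The optimal value is then a non-differentiable functional, and its plug-in estimate is generally not asymptotically normal.

We work in the two-period Markovian setting of Chen, Austern and Syrgkanis [4]. We observe $n$ i.i.d. copies of $Z=(S,T_1,X,T_2,Y)$, where $S,X$ are states, $T_1,T_2$ are treatments and $Y$ is the outcome. The target is
$$V^*=\max_\pi \mathbb E\,Y^{(\pi)}.$$
For a finite treatment set, [4] obtains normal limits by replacing each maximum in G-estimation with a softmax. Their bias bound is a sum over treatments. The operator itself, however, makes sense on
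$$\mathcal T=[0,1]^m,$$
with integrals in place of sums. Does softmax inference survive on this set?

It does not: there is a simple model in which no temperature gives a centered normal limit (Proposition 1 and Theorem 3). Our main result, Theorem 2, is that one extra term restores asymptotic linearity for every subanalytic model. The optimal set may be a point, a manifold or a singular variety. It may change with the state, and the analyst need not know its shape. The same correction gives a normal estimate of the best value in a parametric policy class (Theorem 5). As in [4], all guarantees are pointwise in the data distribution.

## 2 Related Literature

Hirano and Porter [12] showed that regular estimators do not exist at kinks. The closest works to ours are [4] and its nonparametric extension by Whitehouse, Chen, Austern and Syrgkanis [24]. Both obtain asymptotic linearity under ties, for finitely many treatments and under a density condition on the suboptimality gaps. Lu et al. [17] use softmax smoothing for Markov decision processes. Other routes to inference under ties are sequential refitting [18], subagging [21] and the directional bootstrap [10]. Whitehouse, Brunskill and Syrgkanis [23] extend sequential refitting to restricted policy classes and adaptive data. Their martingale approach needs no analyticity. Our Theorem 5 is complementary, giving a fixed linear expansion from a single fit. For learning dose rules, see [3]. We know of no earlier asymptotically linear estimator of $V^*$, or of the first-period parameters, that allows continuous treatments with optimal sets of arbitrary subanalytic shape.

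Several of our ingredients come from other fields. Power-logarithm expansions of Laplace integrals are classical [1]. Their statistical use is due to Watanabe [22], and Imai [14] estimates the real log canonical threshold by a tempered variance, which is the quantity that appears in our correction. Zero-temperature limits of Gibbs measures go back to Hwang [13]. Removing regularization bias by extrapolation is Richardson's idea; see [2, 6]. Liu, Bunea and Niles-Weed [16] use it to obtain Gaussian estimates of the unique solution of a linear program, and Gafarov [11] obtains Gaussian estimates of linear program values by quadratic regularization.

The classical expansions concern one fixed objective. Here the objective varies with a random state, and its singularities can degenerate. Our main technical step is an expansion that is uniform outside a polynomially small set of states, together with a zero-free disc for its logarithmic factor. We derive both from the theory of subanalytic integrals [7, 8, 9, 15].

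## 3 Identification via G-Estimation

We use the linear structural nested mean model of [4, 20]. The blip effects under optimal continuation are $\psi_0^\top\phi(\tau,x)$ in the second period and $\theta_0^\top\mu(\tau,s)$ in the first, with known feature maps. Put
$$W=Y-\psi_0^\top\phi(T_2,X)+\max_\tau\psi_0^\top\phi(\tau,X),\qquad 
Y^*=W-\theta_0^\top\mu(T_1,S)+\max_\tau\theta_0^\top\mu(\tau,S).$$
Let $\tilde Y,\tilde\Phi$ be $Y,\phi(T_2,X)$ minus their conditional means given $X$. Let $\tilde W,\tilde M$ be $W,\mu(T_1,S)$ minus their conditional means given $S$. G-estimation gives
$$\mathbb E\{(\tilde Y-\psi_0^\top\tilde\Phi)\tilde\Phi\}=0,\qquad 
\mathbb E\{(\tilde W-\theta_0^\top\tilde M)\tilde M\}=0,\qquad V^*=\mathbb E\,Y^*.\tag{1}$$
Our proofs use only (1), which can also be read as the definition of the targets. The *one-period problem* is the case without $S$ and $T_1$, in which $V^*=\mathbb E\,W$.

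Throughout, "subanalytic" means globally subanalytic (Appendix A). This class contains piecewise polynomial and rational functions on semialgebraic pieces, and all functions analytic on a neighborhood of a compact box, restricted to that box.

**Assumption 1 (Features).** The maps $\phi,\mu$ are bounded and subanalytic. For every $\psi$ and $x$, the maximum of $\psi^\top\phi(\cdot,x)$ is attained and equals its essential supremum. The same holds for $\mu$.

The condition on maxima holds for features that are continuous in $\tau$. It also holds for features that are constant on finitely many nondegenerate intervals, so finite treatment sets are a special case.

**Assumption 2 (States).** Each of $S,X$ consists of coordinates taking finitely many values and of coordinates that, given those, have a bounded density with bounded support. Either group may be empty.

Coordinates that do not enter the feature maps can be exempted from Assumption 2.

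## 4 Challenges in Inference with a Continuum of Treatments

For bounded $f:\mathcal T\to\mathbb R$, the *Gibbs measure* of $f$ has density proportional to $e^{\beta f}$. As in [4], we call $\beta$ the temperature parameter. The softmax of $f$ is its Gibbs mean,
$$\operatorname{smax}^\beta_1 f=\frac{\int f e^{\beta f}\,d\tau}{\int e^{\beta f}\,d\tau}.$$
Linearizing the softmax at a tie requires $\beta\ll\sqrt n$, where $a\ll b$ means $a=o(b)$. Its bias must therefore be $o(1/\beta)$. This is what fails on a continuum.

**Proposition 1 (Softmax Bias).** *Under Assumptions 1 and 2,*
$$\beta\Big\{\max_\tau\psi_0^\top\phi(\tau,x)-\operatorname{smax}_1^\beta\psi_0^\top\phi(\cdot,x)\Big\}\to\lambda(x)\qquad(\beta\to\infty),$$
*for every $x$ and in $L^1$. The function $\lambda\ge0$ takes finitely many rational values. It vanishes exactly when the optimal doses at $x$ have positive Lebesgue measure. In the one-period problem, if $1\ll\beta\ll\sqrt n$ and $\hat\psi$ is root-$n$ consistent, the softmax plug-in estimate satisfies $\beta(\hat V-V^*)\to-\mathbb E\lambda(X)$ in probability.*

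The number $\lambda(x)$ is the real log canonical threshold: up to logarithms, the doses within $t$ of optimal have volume $t^{\lambda(x)}$. At a unique nondegenerate interior maximum it equals $m/2$. Thus non-responders force $\beta\ll\sqrt n$, while ordinary responders force $\beta\gg\sqrt n$.

## 5 Higher-Order Softmax Approximation

Let $F_f(\beta)=\log\int e^{\beta f}d\tau$. For $k\ge0$ define
$$\operatorname{smax}^\beta_k f=\frac1\beta\Big(\beta\frac{\partial}{\partial\beta}\Big)^kF_f(\beta).$$
Order $0$ is log-sum-exp and order $1$ is the softmax. Order $2$ is
$$\operatorname{smax}_2^\beta f=\operatorname{smax}_1^\beta f+\beta\operatorname{Var}_\beta(f),$$
with the variance taken under the Gibbs measure. It therefore uses the same weights as the softmax.

The motivation is the expansion, made precise in Lemma 8,
$$F_f(\beta)\approx\beta\max f-\lambda\log\beta+\log P(\log\beta),$$
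where $P$ is a polynomial. The operator $\beta\partial_\beta$ preserves the first term. With finitely many treatments, $\lambda=0$ and $P$ is constant, so one application removes the other two terms. On a continuum, a second application is needed to remove $\lambda\log\beta$. If $P$ is not constant, $k$ applications leave a term of order $(\log\beta)^{-k}$.

To let the order grow, we use differences in place of derivatives:
$$\operatorname{xmax}_J^\beta f=\frac{2^J}{\beta}\sum_{j=0}^J(-1)^j\binom Jj F_f(2^{-j}\beta).$$
All of these operators commute with adding a constant to $f$.

## 6 Estimation Procedure and Main Theorem

Fix one of the operators above and call it $\mathcal S$. Write $\mathbb P_n$ for the sample mean. Estimate the four conditional means of Section 3 by cross-fitting over a fixed number of equal folds [5]. To estimate $\mathbb E(W\mid S)$, one may compute $W$ with a preliminary estimate of $\psi_0$ from the training folds. Let $\hat Y,\hat\Phi,\hat M$ be the resulting residuals.

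**Step 1.** Solve $\mathbb P_n(\hat Y-\psi^\top\hat\Phi)\hat\Phi=0$ for $\hat\psi$.

**Step 2.** Set $\hat W=Y-\hat\psi^\top\phi(T_2,X)+\mathcal S\,\hat\psi^\top\phi(\cdot,X)-\hat{\mathbb E}(W\mid S)$. Solve $\mathbb P_n(\hat W-\theta^\top\hat M)\hat M=0$ for $\hat\theta$.

**Step 3.** Report
$$\hat V=\mathbb P_n\big\{Y-\hat\psi^\top\phi(T_2,X)-\hat\theta^\top\mu(T_1,S)+\mathcal S\,\hat\psi^\top\phi(\cdot,X)+\mathcal S\,\hat\theta^\top\mu(\cdot,S)\big\}.$$

**Assumption 3 (Nuisances).** The outcome is bounded, and $\mathbb E\tilde\Phi\tilde\Phi^\top$ and $\mathbb E\tilde M\tilde M^\top$ are nonsingular. The four regression estimates are uniformly bounded and have $L^2$ error $o_p(n^{-1/4})$.

Let $\phi_\infty(x)$ be the limit, as $\beta\to\infty$, of the mean of $\phi(\cdot,x)$ under the Gibbs measure of $\psi_0^\top\phi(\cdot,x)$. Lemma 8 shows that this limit exists. Define $\mu_\infty(s)$ in the same way, and put
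$$D_2=\phi_\infty(X)-\phi(T_2,X),\qquad D_1=\mu_\infty(S)-\mu(T_1,S).$$

**Theorem 2 (Main Theorem).** *Let Assumptions 1–3 hold. There is an $\varepsilon_0>0$, depending only on the feature maps, such that the conclusion below holds in each of these cases:*

- *(a) $\mathcal S=\operatorname{smax}_k^\beta$ with $k\ge2$ fixed, and $\sqrt n/(\log n)^k\ll\beta\ll\sqrt n$.*
- *(b) $m=1$, $\mathcal S=\operatorname{smax}_k^\beta$ with $k\ge2$ fixed, and $n^{1/(2(1+\varepsilon_0))}\ll\beta\ll\sqrt n$.*
- *(c) $\mathcal S=\operatorname{xmax}_J^\beta$ with $J=\lceil\varepsilon\log\beta\rceil$ for a fixed $\varepsilon\in(0,\varepsilon_0]$, and $n^{1/(2(1+3\varepsilon))}\ll\beta\ll n^{1/(2(1+\varepsilon))}$.*

*The estimates are asymptotically linear,*
$$(\hat\psi-\psi_0,\ \hat\theta-\theta_0,\ \hat V-V^*)=\mathbb P_n(\rho_\psi,\rho_\theta,\rho_V)+o_p(n^{-1/2}),$$
*with mean-zero influence functions*
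$$\begin{aligned}
\rho_\psi&=(\mathbb E\tilde\Phi\tilde\Phi^\top)^{-1}\tilde\Phi(\tilde Y-\psi_0^\top\tilde\Phi),\\
\rho_\theta&=(\mathbb E\tilde M\tilde M^\top)^{-1}\{\tilde M(\tilde W-\theta_0^\top\tilde M)+\mathbb E(\tilde MD_2^\top)\rho_\psi\},\\
\rho_V&=Y^*-V^*+(\mathbb ED_2)^\top\rho_\psi+(\mathbb ED_1)^\top\rho_\theta .
\end{aligned}$$
*Their covariance is consistently estimated by substituting estimates and sample means in these formulas, with $\phi_\infty,\mu_\infty$ replaced by the Gibbs means at $\hat\psi,\hat\theta$ and temperature $\beta$. In particular, if $\sigma_V^2=\mathbb E\rho_V^2>0$, the interval $\hat V\pm z_{1-\alpha/2}\,\hat\sigma_V/\sqrt n$ has asymptotic coverage $1-\alpha$.*

The choice $k=2$, $\beta=\sqrt n/\log n$ involves no unknown exponent. Its price is that the error terms may vanish only logarithmically. Cases (b) and (c) give polynomial windows like that of [4].

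## 7 Sharpness of the Main Theorem

Consider one period with two drugs, assigned uniformly on $[0,1]^2$ and independently of a fair binary state $X$. Let
$$\phi(\tau,x)=\big(x\tau_1\tau_2,\ (1-x)\tau_1\big),\qquad\psi_0=(-1,0),\qquad Y=\psi_0^\top\phi(T_2,X)+\zeta,\tag{2}$$
where $\zeta$ is an independent random sign. In one group the drugs are harmless alone and harmful together. The other group does not respond.

**Theorem 3 (Exact Temperature Window).** *In model (2), under Assumption 3, take $\mathcal S=\operatorname{smax}_k^\beta$ with $k\ge0$ fixed and $\beta\to\infty$. Then $\sqrt n(\hat V-V^*)$ has a centered normal limit if and only if*
$$k\ge2\qquad\text{and}\qquad \sqrt n/(\log n)^k\ll\beta\ll\sqrt n.$$

This concerns the operators $\operatorname{smax}_k^\beta$ and says nothing against other regularizers. The next result concerns all estimators.

**Proposition 4 (Smoothness Is Not Enough).** *There is a one-period model with no state, a scalar randomized dose, a binary outcome and a known $C^\infty$ feature map, in which no estimator of $V^*$ is asymptotically linear at every law.*

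## 8 Asymptotic Linearity for the Best Policy in a Parametric Class

The variable $\tau$ can also index a policy or the decision in a stochastic program. Let $V(\tau)$ be its value, and let $V_n(\tau)$ be an estimate with bounded Borel paths. When the maximizer is not unique, the limit law of $\max V_n$ is that of the supremum of a Gaussian process over the maximizers [10]. The corrected softmax replaces this supremum by an average.

**Theorem 5.** *Let $V$ be continuous and subanalytic on $[0,1]^m$. Suppose that $\mathbb G_n=\sqrt n(V_n-V)$ converges weakly, in the uniform norm, to a centered Gaussian process with continuous paths. Then the Gibbs measures of $V$ converge weakly to a probability measure $\pi_\infty$ on $\arg\max V$. For $k\ge2$ and $\sqrt n/(\log n)^k\ll\beta\ll\sqrt n$,*
$$\sqrt n\big(\operatorname{smax}_k^\beta V_n-\max V\big)=\int\mathbb G_n\,d\pi_\infty+o_p(1).$$
*If $\hat\Sigma$ is uniformly consistent for the limiting covariance function and $\hat\pi$ is the Gibbs measure of $V_n$, then $\iint\hat\Sigma\,d\hat\pi\,d\hat\pi$ is consistent for the variance of the normal limit.*

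Only the population objective has to be subanalytic. The estimate $V_n$ may be discontinuous.

# Appendix

## A Preliminary Definitions and Notation

A set or function is *subanalytic* if it is first-order definable in the real field expanded by the restrictions of analytic functions to compact boxes. Finite suprema and limits of subanalytic functions are therefore subanalytic. Suppose a definable property of $(\xi,t)$ holds, for each $\xi$, for all small $t>0$. Then it holds for $t\le\rho(\xi)$, for some positive subanalytic $\rho$, which we call a *threshold*.

A function is *constructible* if it is a finite sum of products of subanalytic functions and logarithms of positive subanalytic functions. We use three published results. In each, $\xi$ ranges over a subanalytic set.

**(F1) Puiseux expansion with parameters** ([15]; an immediate consequence of the form in [7, Theorem 2.4]). Let $f(\xi,t)$ be subanalytic for $0<t<1$. There is an integer $n_0$ such that, for each $\xi$ and all small $t$, the function $t^{n_0}f(\xi,t)$ is a convergent power series in $t^{1/n_0}$. The leading exponent takes finitely many values as $\xi$ varies.

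**(F2) Integration** ([9]; [7, Theorem 1.3]). If $f(\xi,\tau)$ is subanalytic and integrable in $\tau$ for each $\xi$, then $\int f\,d\tau$ is constructible.

**(F3) Rectilinearization with parameters** ([8, Theorem 1.5]). Let $g(\xi,\tau)$ be subanalytic, with $\tau\in\mathcal T$. Its domain has a finite subanalytic partition such that each piece either has Lebesgue-null fibers over $\xi$ or has the following form. Every nonempty fiber is the image of $B_\xi\times(0,1)^{m-l}$ under an analytic isomorphism, where $B_\xi$ is a subanalytic family of open sets, each with compact closure in $(0,1]^l$. In the resulting coordinates $(z,y)$,
$$g=a(\xi)\,z^{\kappa'}y^{\kappa}\,u,\qquad |\text{Jacobian}|=b(\xi)\,z^{h'}y^{h-\mathbf 1}\,u'.$$
Here $a,b$ are subanalytic, the rational multi-indices depend only on the piece, and $u,u'$ lie between two positive constants that do not depend on $\xi$.

The letter $C$ denotes constants that may change from line to line and never depend on the state or on $\beta$. We write $B=\sup\|\phi\|$. Statements about $\phi,X,\psi_0$ apply equally to $\mu,S,\theta_0$.

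**Lemma 6.** *Let $f(\xi,t)$ be constructible for $0<t<1$. There are integers $n_0,N$ such that for every integer $K\ge1$ there are a constant $C$ and a subanalytic $\rho(\xi)\in(0,1/2]$ with*
$$\Big|f(\xi,t)-\sum_{\sigma\in n_0^{-1}\mathbb Z\cap[-n_0,K+1]}t^\sigma p_{\sigma,\xi}(\log 1/t)\Big|\le\rho^{-C}t^K\qquad(0<t\le\rho).$$
*The $p_{\sigma,\xi}$ are polynomials of degree at most $N$, with coefficients bounded by $\rho^{-C}$.*

*Proof.* By (F1), each positive subanalytic $f_i$ whose logarithm appears in $f$ has a leading term $a_i(\xi)t^{\sigma_i(\xi)}$. This term is subanalytic, since $\sigma_i$ takes finitely many values. Below a threshold, $f_i/(a_it^{\sigma_i})$ lies in $[1/2,2]$, where the logarithm is subanalytic. Hence $\log f_i$ is $\log a_i+\sigma_i\log t$ plus a subanalytic function.

Multiplying out writes $f$ as a finite sum of terms $\big(\prod\log a_i(\xi)\big)(\log t)^j\tilde f(\xi,t)$ with $\tilde f$ subanalytic. Truncate the Puiseux series of each $\tilde f$ after the exponent $K+1$. Its coefficients are iterated limits and hence subanalytic. Its remainder is at most $t^{K+1}$ below a threshold. Choose $\rho$ below all these thresholds and so small that $1/\rho$ bounds these coefficients and all $a_i^{\pm1}$. ∎

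## B Main Bias Lemma: Controlling Softmax Error

### B.1 Volume of the nearly optimal doses

For $\xi=(x,\psi)$ define
$$g(\tau)=\max_{\tau'}\psi^\top\phi(\tau',x)-\psi^\top\phi(\tau,x),\qquad v(t)=\operatorname{Leb}\{g\le t\},\qquad w(t)=\int_{g\le t}\phi(\tau,x)\,d\tau.$$
Assumption 1 gives $v(t)>0$ for $t>0$. Also $\|w\|\le Bv$.

**Lemma 7 (Key Bias Building Block).** *There are constants $C,N$ and $\delta,\nu\in(0,1]$, a finite set $\Lambda\subset\mathbb Q_{\ge0}$ and a subanalytic function $r(\xi)\in(0,1/2]$, all depending only on $\phi$, with the following properties. For each $\xi$ there are $\lambda\in\Lambda$ and polynomials $p,q$ of degree at most $N$, with $q$ vector-valued, such that:*

1. *$r\le t^{-\lambda}v(t)\le C\,s^{-\lambda}v(s)$ whenever $0<s\le t\le r$.*
2. *$|v(t)-t^\lambda p(\log1/t)|+\|w(t)-t^\lambda q(\log1/t)\|\le r^{-1}t^{\lambda+\delta}$ for all $t>0$.*
3. *$\lambda=0$ if and only if $v(0)>0$. If $m=1$, then $p$ is constant.*

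*Under Assumption 2, $\Pr\{r(X,\psi)\le t\}=O(t^\nu)$ for every fixed $\psi$.*

*Proof.* **Part 1.** Apply (F3) to $g$. Fix $\xi$ and consider the pieces $A$ with nonempty open fiber. Each fiber has finite volume, so all $h_j>0$. Since $g$ is bounded, all $\kappa_j\ge0$ when $a>0$. Define
$$v_A(t)=\int\mathbf 1\{az^{\kappa'}y^\kappa\le t\}\,bz^{h'}y^{h-\mathbf 1}\,dz\,dy.$$
The bounds on $u,u'$ give
$$C^{-1}\sum_Av_A(t/C)\le v(t)\le C\sum_Av_A(Ct).\tag{3}$$
Set $\lambda_A=0$ if $a=0$. Otherwise set $\lambda_A=\min_{j:\kappa_j>0}h_j/\kappa_j$, with $\min\emptyset=\infty$. The finite values that can occur form a finite set $\Lambda$. Let $\lambda=\min_A\lambda_A$, which is finite because $v(t)>0$ for all $t>0$.

Choose a subanalytic $\rho(\xi)\in(0,1/2]$ such that, on every piece, $b$ and any nonzero $a$ lie in $[\rho,1/\rho]$, and $B_\xi$ lies in $[\rho,1]^l$ and contains a cube of side $\rho$. We record three facts.

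- If $\lambda_A<\infty$, then $t^{-\lambda_A}v_A(t)$ is nonincreasing. This is clear when $a=0$. Otherwise take a minimizing $j$ and $s<1$. The map $y_j\mapsto s^{1/\kappa_j}y_j$ sends the sublevel set at $t$ into the sublevel set at $st$, and it multiplies the measure by $s^{\lambda_A}$.
- If $\lambda_A<\infty$, then $v_A(t)\ge\rho^Ct^{\lambda_A}$ for $t\le1$. Indeed, the monomial is at most $\rho^{-C}$ and the total mass is at least $\rho^C$, so the first fact applies.
- If $0<\sigma<\lambda_A$, then $v_A(t)\le\rho^{-C_\sigma}t^\sigma$. This is Markov's inequality for $(az^{\kappa'}y^\kappa)^{-\sigma}$, which is integrable because $h_j-\sigma\kappa_j>0$ for all $j$.

Let $v_*$ be the sum of the $v_A$ with $\lambda_A=\lambda$. Fix $\delta_0>0$ smaller than every gap in $\Lambda$. The other pieces contribute at most $\rho^{-C}t^{\lambda+\delta_0}$ to (3), whereas $v_*(t)\ge\rho^Ct^\lambda$. Hence $C^{-1}v_*(t)\le v(t)\le Cv_*(t)$ for $t$ below a fixed power of $\rho$. Since $t^{-\lambda}v_*(t)$ is nonincreasing, part 1 holds when $r$ is any sufficiently high power of $\rho$.

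**Part 2.** By (F2), $v$ and $w$ are constructible in $(\xi,t)$. Apply Lemma 6 with $K\ge\max\Lambda+1$. Decrease $\rho$ as needed, and enlarge $n_0$ so that $\Lambda\subset n_0^{-1}\mathbb Z$. By (3) and the third fact, $v$ and $w$ are $O(t^\sigma)$ for every $\sigma<\lambda$. So all terms with exponent below $\lambda$ vanish.

Let $p,q$ be the polynomials at exponent $\lambda$, and let $\delta=1/(2n_0)$. For $t\le\rho$, everything else is at most $\rho^{-C}t^{\lambda+\delta}$. For $t>\rho$, the same bound follows from $v\le1\le(t/\rho)^{\lambda+\delta}$ and $(1+|\log t|)^N\le\rho^{-C}t^\delta$. Again take $r$ to be a high power of $\rho$.

**Part 3.** Both $\lambda=0$ and $v(0)>0$ say that $a=0$ on some piece. If $m=1$, then $\{g\le t\}$ is a union of boundedly many points and intervals with subanalytic endpoints. So $v$ is subanalytic, and by (F1) its expansion has no logarithms.

**Tail bound.** Consider the Lebesgue measure of the continuous coordinates, in a ball of radius $R$, at which $r\le t$. It is constructible in $t$, $\psi$, $R$ and the discrete coordinates. It tends to $0$ with $t$ because $r>0$. In its expansion from Lemma 6, all terms with exponent at most $0$ therefore vanish. So it is $O(t^\nu)$, with $\nu$ independent of the parameters. There are only finitely many ways to split the coordinates, so $\nu$ can be chosen to depend only on $\phi$. ∎

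### B.2 A uniform expansion of the partition function

From now on $\psi=\psi_0$, $L=\log\beta$ and $\eta=\delta/4$. Call a state *good* if $r\ge\beta^{-\eta}$, and *bad* otherwise. Every fixed state is good for large $\beta$. Define
$$\mathcal Z(\ell)=\int e^{-e^\ell g}\,d\tau,\qquad \langle a\rangle_\ell=\frac1{\mathcal Z(\ell)}\int a\,e^{-e^\ell g}\,d\tau,\qquad\bar\phi(\ell)=\langle\phi\rangle_\ell .$$

**Lemma 8 (Expansion at Good States).** *There is a $c\in(0,1/4]$, depending only on $\phi$, such that for all large $\beta$, all good states and all real $\ell$ with $|\ell-L|\le cL$,*
$$\log\mathcal Z(\ell)=\mathrm{const}-\lambda\ell+H(\ell)+e_1(\ell),\qquad\bar\phi(\ell)=R(\ell)+e_2(\ell).$$
*Here:*

- *The constant does not depend on $\ell$.*
- *$H$ and $R$ are holomorphic on the disc $\Omega=\{z\in\mathbb C:|z-L|\le cL\}$, where $|H|\le1$ and $\|R\|\le C$.*
- *The $j$-th derivatives of $e_1,e_2$ are at most $C_j\beta^{-\eta}$, for every $j\ge0$.*
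- *If $m=1$, then $H=0$.*

*For each fixed state, $\phi_\infty=\lim_{\ell\to\infty}\bar\phi(\ell)$ exists, and $\sup_\Omega\|R-\phi_\infty\|\to0$ as $\beta\to\infty$.*

*Proof.* By Fubini's theorem, $\mathcal Z(\ell)=\int_0^\infty e^{-s}v(se^{-\ell})\,ds$. The same identity holds for $\mathcal Z\bar\phi$ with $w$ in place of $v$. Thus
$$e^{\lambda\ell}\mathcal Z=P+E_0,\qquad e^{\lambda\ell}\mathcal Z\bar\phi=Q+E_1,\qquad P(z)=\int_0^\infty e^{-s}s^\lambda p(z-\log s)\,ds,$$
with $Q$ defined from $q$ in the same way. The polynomials $P,Q$ do not depend on $\beta$.

Each $E_i$ is the integral in $t$ of the error in Lemma 7(2) against the kernel $e^{(\lambda+1)\ell}\exp(-e^\ell t)$. Differentiating in $\ell$ multiplies this kernel by a polynomial in $e^\ell t$. Therefore $\|E_i^{(j)}(\ell)\|\le C_jr^{-1}e^{-\delta\ell}$.

Put $A=\beta^\lambda v(1/\beta)$. Lemma 7(1) gives $A\ge r$, so at a good state
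$$r^{-1}e^{-\delta\ell}\le A\beta^{\delta/2}e^{-\delta\ell}\le\begin{cases}A,&\ell\ge L/2,\\ A\beta^{-\eta},&\ell\ge3L/4.\end{cases}\tag{4}$$
For $\ell\in[L/2,L]$, apply Lemma 7(1) with $s=1/\beta$ and $t=e^{-\ell}\le r$. Together with Lemma 7(2) and (4), this gives $|p(\ell)|+\|q(\ell)\|\le CA$ on $[L/2,L]$.

Rescale this interval to $[1/2,1]$ and use the equivalence of norms on polynomials of degree at most $N$. We obtain $|p(z)|+\|q(z)\|\le CA(1+|z|/L)^N$ for all complex $z$. Consequently
$$|P(z)|+\|Q(z)\|\le CA\qquad\text{for }|z-L|\le L .$$
On the other hand, $\mathcal Z(L)\ge e^{-1}v(1/\beta)$. By (4), $P(L)\ge A/4$ for large $\beta$. Cauchy's estimate for $P'$ now gives a $c>0$ with $|P(z)/P(L)-1|\le1/2$ on $\Omega$. This is the zero-free disc.

Set $H=\log\{P/P(L)\}$, $R=Q/P$, $e_1=\log(1+E_0/P)$ and $e_2=(Q+E_1)/(P+E_0)-Q/P$. The stated bounds follow from (4), from $|P|\ge A/8$ on $\Omega$, and from Cauchy's estimates for $P$ and $Q$. If $m=1$, then $P$ is constant.

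Finally, fix a state. Then $R$ is a fixed rational function, and $R(L)$ stays bounded as $L\to\infty$. So $R$ has a finite limit at complex infinity, which is also the limit of $\bar\phi$. ∎

**Lemma 9 (Moments and Bad States).** *Fix $k\ge1$. Let $\Gamma=1+\langle(\beta g)^k\rangle_L$ and $\gamma=\nu\eta/2$. Then $\Gamma\le C$ at good states, and*
$$\mathbb E\Big[\mathbf 1\{X\text{ is bad}\}\Big(\Gamma+\sup_{\ell\le L}|\log\mathcal Z(\ell)|\Big)\Big]=O(\beta^{-\gamma}).$$

*Proof.* At a good state, Lemma 8 gives $\langle e^{\beta g/2}\rangle_L=\mathcal Z(L-\log2)/\mathcal Z(L)\le C$.

At a bad state, $L\le\eta^{-1}\log(1/r)$. For $\ell\le L$ we have
$$1\ge\mathcal Z(\ell)\ge\mathcal Z(L)\ge e^{-1}v(r/\beta)\ge e^{-1}r(r/\beta)^\lambda,$$
so $|\log\mathcal Z(\ell)|\le C\log(1/r)$. The Gibbs probability of $\{\beta g>s\}$ is at most $e^{-s}/\mathcal Z(L)$, and hence $\Gamma\le C\log^k(1/r)$. Both bounds are at most $Cr^{-\nu/2}$. The tail bound of Lemma 7 gives $\mathbb E[r^{-\nu/2}\mathbf 1\{r<\beta^{-\eta}\}]=O(\beta^{-\gamma})$. ∎

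### B.3 Bias, gradient and Hessian

Let $s(\psi,x)=\mathcal S\,\psi^\top\phi(\cdot,x)$, and let $\nabla$ denote differentiation in $\psi$. Define
$$\begin{aligned}
\mathrm{Bias}&=\mathbb E\big|s(\psi_0,X)-\max_\tau\psi_0^\top\phi(\tau,X)\big|,\\
\mathrm{Grad}&=\mathbb E\|\nabla s(\psi_0,X)-\phi_\infty(X)\|,\\
\mathrm{Hess}&=\mathbb E\sup_{\|\psi-\psi_0\|\le1/\beta}\|\nabla^2s(\psi,X)\|.
\end{aligned}$$
Put $\varepsilon_0=\min\{ce^{-3}/8,\ \gamma/5\}$, taking the smaller of the values for $\phi$ and $\mu$.

**Lemma 10 (Softmax Bias and Variance Control).** *As $\beta\to\infty$, we have $\mathrm{Grad}\to0$ and the following bounds.*

| Operator | Bias | Hess |
|---|---|---|
| $\operatorname{smax}_1^\beta$ | $\{\mathbb E\lambda(X)+o(1)\}/\beta$ | $O(\beta)$ |
| $\operatorname{smax}_k^\beta$, $k\ge2$ | $O(\beta^{-1}L^{-k})$ | $O(\beta)$ |
| $\operatorname{smax}_k^\beta$, $k\ge2$, $m=1$ | $O(\beta^{-1-\gamma})$ | $O(\beta)$ |
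| $\operatorname{xmax}_J^\beta$, $J=\lceil\varepsilon L\rceil$, $0<\varepsilon\le\varepsilon_0$ | $O(\beta^{-1-3\varepsilon})$ | $O(\beta^{1+\varepsilon})$ |

*Proof.* For $f=\psi^\top\phi$, the function $F_f(\beta)$ has gradient $\beta\langle\phi\rangle$ and Hessian $\beta^2\operatorname{Cov}(\phi)$ under the Gibbs measure of $f$. At $\psi_0$ it equals $\beta\max f+\log\mathcal Z(L)$.

**Fixed order.** Write $\partial$ for the derivative in $\ell$ at $\ell=L$. Then
$$s-\max f=\beta^{-1}\partial^k\log\mathcal Z,\qquad\nabla s=(1+\partial)^k\bar\phi,\qquad\nabla^2s=\beta(2+\partial)^k\operatorname{Cov}(\phi).\tag{5}$$
With $G=e^\ell g$, we have $\partial\log\mathcal Z=-\langle G\rangle$. For any bounded $a(\tau)$,
$$\partial\langle aG^j\rangle=j\langle aG^j\rangle-\langle aG^{j+1}\rangle+\langle aG^j\rangle\langle G\rangle .$$
Apart from its explicit power of $\beta$, each expression in (5) is thus a fixed linear combination of products of such averages, with total degree at most $k$ in $G$. By Hölder's inequality each is at most $C\Gamma$.

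At $\psi_0+u$ with $\|u\|\le1/\beta$, the same calculation applies with $g-u^\top\phi$ in place of $g$. This changes $G$ by at most $B$ and the Gibbs density by a factor of at most $e^{2B}$. The Hessian is therefore at most $C\beta\Gamma$ on this ball, and Lemma 9 gives $\mathrm{Hess}=O(\beta)$.

By Lemma 9, bad states contribute $O(\beta^{-\gamma})$ to $\beta\,\mathrm{Bias}$ and to $\mathrm{Grad}$. At good states, Lemma 8 and Cauchy's estimates give
$$\partial^k\log\mathcal Z=-\lambda\mathbf 1\{k=1\}+O(L^{-k})+O(\beta^{-\eta}),\qquad\nabla s=R(L)+O(L^{-1}).\tag{6}$$
The term $O(L^{-k})$ is absent when $m=1$. This proves the first three bias bounds. Dominated convergence gives $\mathrm{Grad}\to0$.

**Growing order.** Let $\Delta U(\ell)=U(\ell)-U(\ell-\log2)$. Then
$$s-\max f=\beta^{-1}2^J\Delta^J\log\mathcal Z(L),\qquad\nabla s=(1+\Delta)^J\bar\phi(L).$$
For large $\beta$ we have $2\le J\le2\varepsilon L\le cL/2$. If $U$ is holomorphic on $\Omega$, the integral formula for finite differences and Cauchy's estimates give
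$$\|\Delta^iU(L)\|\le i!\,\Big(\frac2{cL}\Big)^i\sup_\Omega\|U\|\qquad(0\le i\le J).\tag{7}$$
The operator $\Delta^J$ annihilates the affine part of $\log\mathcal Z$. By (7),
$$|2^J\Delta^JH(L)|\le\Big(\frac{4J}{cL}\Big)^J\le\Big(\frac{8\varepsilon}c\Big)^J\le e^{-3J}\le\beta^{-3\varepsilon}.$$
The absolute coefficients of $2^J\Delta^J$ sum to $4^J\le4\beta^{2\varepsilon}$, and those of $(1+\Delta)^J$ sum to $3^J$. So $e_1$, $e_2$ and the bad states contribute $O(\beta^{2\varepsilon-\gamma})=O(\beta^{-3\varepsilon})$ to $\beta\,\mathrm{Bias}$ and to $\mathrm{Grad}$. This proves the bias bound.

At good states, (7) also gives
$$\|(1+\Delta)^JR(L)-\phi_\infty\|\le\sum_{i=0}^J\Big(\frac{2J}{cL}\Big)^i\sup_\Omega\|R-\phi_\infty\|\le2\sup_\Omega\|R-\phi_\infty\|.$$
The right side is bounded and tends to zero at each state, so $\mathrm{Grad}\to0$. Finally, for every $\psi$,
$$\|\nabla^2s\|\le\frac{2^J}\beta\sum_j\binom Jj4^{-j}\beta^2B^2=B^2\beta\,(5/2)^J=O(\beta^{1+\varepsilon}).\qquad∎$$

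## C Proof of the Main Theorem

**Lemma 11 (Linearization).** *In each case of Theorem 2, if $u=\hat\psi-\psi_0=O_p(n^{-1/2})$, then*
$$\mathbb P_n\Big|s(\hat\psi,X)-\max_\tau\psi_0^\top\phi(\tau,X)-\phi_\infty(X)^\top u\Big|=o_p(n^{-1/2}).$$

*Proof.* Since $\beta\ll\sqrt n$, we have $\|u\|\le1/\beta$ with probability tending to one. Apply Taylor's theorem at each $X_i$. The three functions of $X$ that define Bias, Grad and Hess are nonrandom, so Markov's inequality bounds the left side by
$$O_p\big(\mathrm{Bias}+n^{-1/2}\,\mathrm{Grad}+n^{-1}\,\mathrm{Hess}\big).$$
By Lemma 10 this is $o_p(n^{-1/2})$ in each window. In case (a) we use that $L\sim\frac12\log n$. ∎

**Proof of Theorem 2.** Consider two bounded variables residualized on the same state. Their cross-fitted residuals $\hat U,\hat U'$ and true residuals $\tilde U,\tilde U'$ satisfy the standard identity [5]
$$\mathbb P_n\hat U\hat U'=\mathbb P_n\tilde U\tilde U'+o_p(n^{-1/2}).\tag{8}$$
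To see this, condition on the training data of a fold. The average product of a true residual and a regression error has mean zero and variance $o_p(n^{-1})$. The average product of two regression errors is $o_p(n^{-1/2})$ by the Cauchy–Schwarz and Markov inequalities.

Applying (8) to Step 1 gives $\hat\psi-\psi_0=\mathbb P_n\rho_\psi+o_p(n^{-1/2})$. By Lemma 11,
$$\hat W=W-\hat{\mathbb E}(W\mid S)+D_2^\top(\hat\psi-\psi_0)+e,\qquad\mathbb P_n|e|=o_p(n^{-1/2}).$$
The residual $\hat M$ is bounded, and $\mathbb P_n\hat MD_2^\top\to\mathbb E\tilde MD_2^\top$ in probability. So Step 2 and (8) give
$$(\mathbb P_n\hat M\hat M^\top)(\hat\theta-\theta_0)=\mathbb P_n\tilde M(\tilde W-\theta_0^\top\tilde M)+\mathbb E(\tilde MD_2^\top)(\hat\psi-\psi_0)+o_p(n^{-1/2}).$$
This is the expansion of $\hat\theta$. Applying Lemma 11 to both periods in Step 3 yields
$$\hat V=\mathbb P_nY^*+(\mathbb P_nD_2)^\top(\hat\psi-\psi_0)+(\mathbb P_nD_1)^\top(\hat\theta-\theta_0)+o_p(n^{-1/2}).$$
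The law of large numbers then gives the expansion of $\hat V$. The influence functions are bounded, and they have mean zero by (1).

For the variance, the Gibbs mean of $\phi$ is $\beta B^2$-Lipschitz in $\psi$, and $\beta\|\hat\psi-\psi_0\|=o_p(1)$. At $\psi_0$ it converges boundedly to $\phi_\infty$. Its estimate therefore converges to $\phi_\infty$ in $L^2(\mathbb P_n)$, and likewise for $\mu_\infty$. The estimated residuals and the ordinary maxima also converge in $L^2(\mathbb P_n)$. All these quantities are bounded with probability tending to one. Hence $\mathbb P_n\|\hat\rho-\rho\|^2=o_p(1)$, which gives consistency of the covariance estimate. ∎

## D Omitted Proofs from Sections 4, 7 and 8

### D.1 Proof of Proposition 1

Equations (5) and (6) with $k=1$ give convergence uniformly over good states. Lemma 9 handles the bad states in $L^1$. The properties of $\lambda$ come from Lemma 7. If $1\ll\beta\ll\sqrt n$, the bounds on Grad and Hess give
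$$\hat V-V^*=\mathbb P_n\big\{s(\psi_0,X)-\max_\tau\psi_0^\top\phi(\tau,X)\big\}+O_p(n^{-1/2}).$$
Multiply by $\beta$, and use the $L^1$ convergence and the law of large numbers. ∎

### D.2 Proof of Theorem 3

In model (2), $V^*=0$ and $\mathbb E\phi(T_2,X)=(1/8,1/4)$. The variables $\zeta,\zeta\tilde\Phi_1,\zeta\tilde\Phi_2$ are uncorrelated, and $\mathbb E\tilde\Phi\tilde\Phi^\top$ is diagonal. So $\sqrt n(\mathbb P_n\zeta,\ \hat\psi_1+1,\ \hat\psi_2)$ converges to a vector $(G_0,G_1,G_2)$ of independent, centered, nondegenerate normals.

Both partition functions are explicit. With $\gamma_E$ denoting Euler's constant,
$$\iint e^{-s\tau_1\tau_2}d\tau=\frac1s\Big(\log s+\gamma_E+\int_s^\infty\frac{e^{-t}}t\,dt\Big),\qquad\int_0^1 e^{s\tau_1}d\tau_1=e^{s/2}\,\frac{\sinh(s/2)}{s/2}.$$
Let $b_k(s)$ be $(s\partial_s)^k$ applied to the logarithm of the first expression. As $s\to\infty$,
$$b_0(s)\sim-\log s,\qquad b_1(s)\to-1,\qquad b_k(s)\sim\frac{(-1)^{k-1}(k-1)!}{(\log s)^k}\quad(k\ge2).\tag{9}$$
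Let $a_k(s)=(s\partial_s)^k\log\{\sinh(s/2)/(s/2)\}$. This function is continuous and even. It is $O(s^2)$ at zero and satisfies $a_k(s)/|s|\to1/2$ at infinity.

At state $1$ the smoothed maximum is $b_k(-\beta\hat\psi_1)/\beta=\{1+o_p(1)\}\,b_k(\beta)/\beta$. At state $0$ it is $\hat\psi_2/2+a_k(\beta\hat\psi_2)/\beta$. Put $c_n=\beta/\sqrt n$ and $d_n=b_k(\beta)/c_n$. The terms linear in $\hat\psi_2$ cancel, leaving
$$\sqrt n\,\hat V=\sqrt n\Big\{\mathbb P_n\zeta-\frac{\hat\psi_1+1}8\Big\}+\Big\{\frac12+o_p(1)\Big\}d_n+\frac{a_k(c_n\sqrt n\,\hat\psi_2)}{2c_n}+o_p(1).$$
The third term is tight because $|a_k(s)|\le C|s|$. If $c_n\to0$ and $d_n\to0$, the limit is the centered normal $G_0-G_1/8$.

Conversely, suppose the limit is centered normal. Pass to a subsequence along which $c_n\to c_*\in[0,\infty]$ and $d_n\to d_*\in[-\infty,\infty]$. Tightness forces $d_*$ to be finite.

If $c_*>0$, the third term converges to $a_k(c_*G_2)/(2c_*)$, read as $|G_2|/4$ when $c_*=\infty$. This variable is nonconstant, bounded below and independent of $G_0-G_1/8$. That contradicts Cramér's theorem, by which independent summands of a normal variable are normal. Hence $c_*=0$, and centering gives $d_*=0$.

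The limit is thus centered normal exactly when $c_n\to0$ and $d_n\to0$. By (9) this is impossible for $k\le1$. For $k\ge2$ it says that $\beta\ll\sqrt n\ll\beta(\log\beta)^k$, which is equivalent to the stated window. ∎

### D.3 Proof of Proposition 4

We combine the local argument of [12] with a category argument in the manner of [19].

Let $h$ be a convex $C^\infty$ function on $[0,1]$ with $h(0)=h'(0)=0$ and $h'\le1/4$, such that $h''>0$ exactly on the even-generation gaps of the middle-thirds Cantor set. One obtains $h''$ as a sum of bump functions with sufficiently small amplitudes. Take $\phi(\tau)=(\tau,-h(\tau))$ and $\psi=(s,1)$ with $s\in[0,1/4]$. Under $P_s$, the dose $T$ is uniform and $Y$ is Bernoulli with mean $\frac12+sT-h(T)\in[\frac14,\frac34]$. This family is differentiable in quadratic mean, and
$$V^*(s)=\tfrac12+\max_\tau\{s\tau-h(\tau)\}.$$

Let $D$ be the set of values of $h'$ on the odd-generation gaps. Gaps of both parities accumulate at each endpoint of every gap. This has two consequences.

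- Every point of $D$ is a limit of other points of $D$ from both sides.
- If $h'=s_0$ on the gap $(a,b)$, the maximizers at $s_0$ form $[a,b]$. So $V^*$ has left derivative $a$ and right derivative $b$ at $s_0$.

Suppose $\hat V_n$ is asymptotically linear at every $P_s$, with a mean-zero, square-integrable influence function. Define
$$F_N=\Big\{s\in\bar D:\ P_s^n\big(\sqrt n\,|\hat V_n-V^*(s)|\le N\big)\ge\tfrac12\ \text{ for all }n\ge N\Big\}.$$
These sets cover $\bar D$ by tightness. They are closed, because $V^*$ is continuous and $s\mapsto P_s^n$ is continuous in total variation. By Baire's theorem, some $F_N$ contains a nonempty relatively open subset of $\bar D$. So there is an $s_0\in D$ that is a limit of points of $F_N$ from both sides.

Let $\sigma^2$ be the variance of the influence function at $s_0$, and let $\kappa$ be its covariance with the score. Fix $u>0$. Take $s_j\downarrow s_0$ in $F_N$ and $n_j=\lceil u^2/(s_j-s_0)^2\rceil$. By Le Cam's third lemma, under $P_{s_j}^{n_j}$,
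$$\sqrt{n_j}\,\{\hat V_{n_j}-V^*(s_j)\}\Rightarrow\mathcal N\big(u(\kappa-b),\sigma^2\big).$$
This law must give $[-N,N]$ mass at least $1/2$ for every $u>0$, so $\kappa=b$. Approaching $s_0$ from the left gives $\kappa=a$. Since $a<b$, this is a contradiction. ∎

### D.4 Proof of Theorem 5

Apply Appendix B with a single state and $g=\max V-V$. For large $\beta$ this state is good, so $\Gamma\le C$. The fixed-order derivative bounds in Lemma 10 used only $\Gamma$ and the boundedness of the perturbation. Hence, for every bounded Borel $f$ with $\beta\|f\|_\infty\le1$,
$$\operatorname{smax}_k^\beta(V+f)=\max V+O(\beta^{-1}L^{-k})+\sigma_\beta(f)+O(\beta\|f\|_\infty^2).\tag{10}$$
Here $\sigma_\beta(f)=(1+\partial)^k\langle f\rangle_\ell$ is linear in $f$ and satisfies $|\sigma_\beta(f)|\le C\|f\|_\infty$.

For a polynomial $f$, apply Lemmas 8 and 10 with $\phi=(V,f)$ and $\psi_0=(1,0)$. They show that $\langle f\rangle_L$ and $\sigma_\beta(f)$ converge to the same limit. By the Weierstrass theorem and the uniform bound on $\sigma_\beta$, this extends to all continuous $f$. The limit is integration against a probability measure $\pi_\infty$. It is supported on $\arg\max V$ because $\langle g\rangle_L\to0$.

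It follows that $\sigma_\beta(f_n)-\int f_n\,d\pi_\infty\to0$ whenever $f_n$ converges uniformly to a continuous function. The extended continuous mapping theorem gives $\sigma_\beta(\mathbb G_n)=\int\mathbb G_n\,d\pi_\infty+o_p(1)$. Substituting $f=\mathbb G_n/\sqrt n$ in (10) proves the expansion.

Finally, the density of $\hat\pi$ with respect to the Gibbs measure of $V$ lies between $\exp(\pm2\beta\|V_n-V\|_\infty)$, and both bounds tend to one in probability. So $\hat\pi$ converges weakly to $\pi_\infty$ in probability. The covariance function of a Gaussian process with continuous paths is continuous, so the variance estimate is consistent. ∎
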